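# The least positive work of many piece worms and branched crawlers with an asymmetric dry friction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the energy needed to crawl along a line at a given average velocity $V$, over all periodic gaits and all mass distributions. The body is a tree of point masses joined by actuators which neither store nor recover energy. The dry friction per unit mass is $a$ in forward motion and $b>a$ in backward motion, and no distance within the body varies by more than $L$. The forces have no prescribed bound. For an unbranched worm, the least work per unit mass and distance is $a+\frac{a}{a+b}V^2/L$ up to an absolute factor, for every number of pieces, and two equal pieces attain this order. For a body with $\ell$ extremities, the factor multiplying the inertial term is bounded below by a constant times $\ell^{-4}$ and above by $50/\ell$. Thus adding limbs can make the inertial cost arbitrarily small, while adding segments cannot.

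## I. Introduction

A crawling animal gets a forward force from the ground only through parts of its body that are at rest or slipping backward. These parts must later catch up with the others. A fast crawler therefore stops and restarts some of its mass in every stride, and it pays for the lost kinetic energy unless one part can hand that energy to another. A body with many segments has great freedom to attempt such a transfer. It is natural to ask whether some gait succeeds.

Most research on optimal crawling with inertia treats two bodies. Chernousko [1], [2] optimized the average velocity and the energy per unit distance for piecewise constant controls. Hyun and Verriest [3] allowed bounded piecewise continuous forces and a bounded excursion, for two equal masses and a symmetric sequence of motions. Their energy index counts the net actuator work, which equals the friction loss and omits the cost of braking.

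For longer bodies, Keller and Falkovitz [4] optimized the speed of travelling waves, and Figurina [5] studied the optimal control of several masses with dry friction. Agostinelli, Alouges and DeSimone [6] found peristaltic waves to be optimal for small deformations without inertia. Alexander [7] estimated, for a specified two-anchor gait, a frictional cost and an inertial cost quadratic in the speed. Kandhari et al. [8] compared the cost of transport within a family of peristaltic gaits. None of these works bounds the inertial cost from below over all gaits and all numbers of pieces.

Here we prove such a bound for tree-shaped bodies moving on a line without energy storage. It determines the optimal cost of an unbranched worm up to an absolute factor. It also shows that a family of body plans obeys a common quadratic lower bound exactly when its number of extremities is bounded. The main tool is an inequality stating that a chain cannot rearrange its velocities without doing comparable work.

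We first describe the model. Second, we define the performance index and pose two problems, one for worms and one for branched bodies. Third, we solve each by constructing a gait and proving a lower bound. An example at the end tests the constant in the main inequality.

## II. Modeling

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $m_i,\ M$ | mass of piece $i$, total mass |
| $x_i,\ v_i$ | position and velocity of piece $i$ |
| $u$ | velocity of the center of mass |
| $f_{ij}$ | force on piece $i$ from the actuator joining it to piece $j$ |
| $a,\ b$ | forward and backward friction per unit mass ($f_{fw},f_{bw}$ in [3]) |
| $q,\ \beta$ | $q=a/(a+b)$, $\ \beta=(b-a)/2$ |
| $T,\ V,\ L$ | period, average velocity, excursion limit |
| $\ell$ | number of extremities |
| $\langle\cdot\rangle$ | average over one period |
| $z^+,\ z^-$ | $\max(z,0)$, $\ \max(-z,0)$ |

### A. Configuration space

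A *body plan* is a finite tree with at least two vertices. Its vertices are pieces of mass $m_i>0$ moving along a line, its edges are actuators, and its $\ell$ leaves are the extremities. A *worm* is a plan without branching. The dynamics are

$$m_i\dot v_i=\sum_{j\sim i}f_{ij}+m_ir_i,\qquad f_{ij}=-f_{ji},\tag{1}$$

where $m_ir_i$ is the ground force and all forces are locally integrable. Since the plan is a tree, any velocities and ground forces with $\sum m_i(\dot v_i-r_i)=0$ are produced by a unique choice of actuator forces.

### B. Friction model

Fix $0<a<b$. The friction law is

$$r_i=-a\ \text{ if } v_i>0,\qquad r_i=b\ \text{ if } v_i<0,\qquad r_i\in[-a,b]\ \text{ if } v_i=0.\tag{2}$$

### C. Periodic motion

A *gait* is a $T$-periodic solution $(v_i,f_{ij},r_i)$ of (1) and (2) in which every $v_i$ has the same average $V>0$. The period is free. No symmetry or order of motions is assumed.

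### D. Physical constraints

We require

$$\max_t\,(x_i-x_j)-\min_t\,(x_i-x_j)\le L\quad\text{for all } i,j.\tag{3}$$

For two pieces this is the excursion constraint of [3]. For a worm it holds whenever the actuator strokes add up to at most $L$. We prescribe no force limit, so our lower bounds hold under every force limit.

## III. Optimization

### A. Performance index

The power of an actuator is $p_{ij}=f_{ij}(v_i-v_j)$. Positive work is paid for and negative work is lost. The average power and the work per unit mass and distance are

$$P=\Big\langle\sum_{\text{edges}}p_{ij}^+\Big\rangle,\qquad J=\frac{P}{MV}.$$

The energy balance over a period gives

$$P=\Big\langle\sum_{\text{edges}} p_{ij}^-\Big\rangle+\Big\langle\sum_i m_i|r_iv_i|\Big\rangle .\tag{4}$$

Since $|r_iv_i|\ge av_i$, every gait has $J\ge a$.

### B. Optimal control problem

For a given plan and given $a,b,V,L$, let $J^*$ be the infimum of $J$ over all masses and all gaits satisfying (3). There are two problems.

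1. Estimate $J^*$ for a worm with any number of pieces.
2. Estimate $J^*$ for an arbitrary body plan.

**Theorem 1.** *For every worm,*

$$\max\Big\{a,\ \frac1{50}\frac{qV^2}{L}\Big\}\le J^*\le 2a+2\,\frac{qV^2}{L}.$$

*The upper bound is met by a gait in which the worm moves as two rigid halves of equal mass.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every body plan with $\ell$ extremities,*

$$\max\Big\{a,\ \frac{c}{\ell^4}\frac{qV^2}{L}\Big\}\le J^*\le 2a+\frac{50}{\ell}\frac{qV^2}{L}.$$

In particular, fix $a,b,L$ and a family of plans. A bound $J^*\ge\gamma V^2$ holds with one $\gamma>0$ for the whole family and all $V$ if and only if $\ell$ is bounded on the family.

Below, $C,C_j,c_j$ denote positive absolute constants.

### C. Solution to the first problem

1. STEP 1: Construct a two piece gait.
2. STEP 2: Reduce the lower bound to an inequality between two instants.
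3. STEP 3: Describe quantities that can change only through work.
4. STEP 4: Build such a quantity from the level sets of the velocity.
5. STEP 5: Apply it to a worm.

Steps 1 to 4 are valid for every body plan.

#### STEP 1

Split the plan at one edge into two rigid parts of mass $M/2$, with velocities $u-z$ and $u+z$. Choose $0<T_1<\min\{L/(2V),\,2V/\beta\}$ and put $u_\pm=V\pm\beta T_1/2$. Half a period consists of two phases.

- *Push*, of duration $T_1$. Here $z=u$, the resting part has $r=b$, and $u$ rises from $u_-$ to $u_+$ at the rate $\beta$. The actuator power is positive.
- *Glide*, of duration $\beta T_1/a$. Both parts have $r=-a$, and $u$ falls back to $u_-$. The variable $z$ falls linearly from $u_+$ to $0$ in a short initial time $\varepsilon$, stays at $0$, and falls linearly to $-u_-$ in a final time $\varepsilon$. Thus $|z|\le u$, and the actuator power is $Mz\dot z$.

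The second half period repeats the first with $-z$ in place of $z$. The average velocity is $V$. The excursion is $2V(T_1+\varepsilon)$, which is at most $L$ for small $\varepsilon$.

A half period lasts $T_1/(2q)$ and contains the negative work $Mu_+^2/2$. By (4),

$$J=a+\frac{qu_+^2}{VT_1}\le a+\frac{qV}{T_1}+\frac32q\beta .$$

As $T_1$ tends to its upper limit, the right side tends to at most $a+2q\beta+2qV^2/L$. Since $2q\beta<a$, this proves the upper bound of Theorem 1.

#### STEP 2

A *motion* is any solution of (1) on an interval $I=[t_0,t_1]$, with arbitrary integrable $f_{ij}$ and $r_i$. Its *absolute work* is

$$A=\int_I\Big(\sum_{\text{edges}}|p_{ij}|+\sum_i m_i|r_iv_i|\Big)dt .$$

Write $m(E)$ for the mass of a set $E$. Consider the inequality

$$\Big(\sum_{i\in E}m_iv_i^+(t_1)\Big)^2\le\Gamma\, m(E)\,A,\qquad E=\{i: v_i(t_0)\le0\}.\tag{5}$$

**Lemma 1.** *If every motion of a body satisfies (5), then every gait satisfying (3) has*

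$$\Big(3\Gamma+\frac98\Big)J\ge \frac{qV^2}{L}.$$

*Proof.* Let $E_t=\{i:v_i(t)\le0\}$, and let $A(t,s)$ be the absolute work between the times $t$ and $t+s$. By (4), $\langle A(\cdot,s)\rangle=2P|s|$. Reversing time and the signs of all forces shows that (5) also holds with $t_0$ and $t_1$ exchanged.

By (3), the position of a piece relative to the center of mass varies by at most $L$. Also $-a\le\dot u\le b$. Hence, for every $i$ and $\tau>0$,

$$\int_{-\tau}^{\tau}v_i^+(t+s)\,ds\ge\omega(u(t)),\qquad \omega(u)=\Big(2u\tau-\frac{(a+b)\tau^2}2-L\Big)^+ .$$

Sum this over $E_t$ with weights $m_i$, and apply (5) and the Cauchy–Schwarz inequality:

$$m(E_t)\,\omega(u)^2\le\Gamma\Big(\int_{-\tau}^{\tau}\sqrt{A(t,s)}\,ds\Big)^2\le\Gamma\int_{-\tau}^{\tau}|s|^{1/2}ds\int_{-\tau}^{\tau}\frac{A(t,s)}{|s|^{1/2}}\,ds .$$

The right side has average $\frac{32}9\Gamma P\tau^3$.

By (1) and (2), $m(E_t)\ge qM+M\dot u/(a+b)$. Moreover $\langle\dot u\,\omega(u)^2\rangle=0$ and $\omega^2$ is convex. The left side therefore has average at least $qM\omega(V)^2$.

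Take $\tau=3L/(2V)$. Then $\omega(V)^2\ge4L^2-9(a+b)L^3/(2V^2)$, and comparing the averages gives

$$\frac{qV^2}{L}-\frac98a\le3\Gamma J .$$

The lemma follows because $a\le J$. ∎

For fixed initial velocities, both sides of (5) depend continuously on the forces in $L^1$. In proving (5) we may therefore assume that **all forces are piecewise constant**. We do so in Lemmas 2 to 5.

#### STEP 3

Draw the plan as a geometric tree. Spread the mass $m_i$ uniformly over a short segment that starts at vertex $i$ and lies in one incident edge, and put $v=v_i$ there. On the massless remainder of each edge, interpolate $v$ linearly. Prolong each leaf by a massless segment along which $v$ goes linearly to $0$. Call the resulting tree $X$. Then $v$ is continuous and piecewise polynomial on $X\times I$.

An *arc* is a closed arc of $X$ with no branch point in its interior. A *branch* is a maximal arc. There are at most $2\ell-3$ branches. For an arc $B$, we picture $B\times I$ as a rectangle with bottom $t=t_0$, top $t=t_1$, and two vertical sides.

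A *window* is a bounded open interval $W\subset(0,\infty)$. Let $d_W(z,z')$ be the length of the part of $W$ between $z$ and $z'$, and put

$$A_W=\int_I\Big(\sum_{\text{edges}}|f_{ij}|\,d_W(v_i,v_j)+\sum_i m_i|r_i|\,d_W(0,v_i)\Big)dt .$$

For disjoint windows, $\sum A_W\le A$. Multiplying (1) by functions $g_i(t)$ and summing shows that

$$|g_i-g_j|\le d_W(v_i,v_j)\ \ (i\sim j),\quad |g_i|\le d_W(0,v_i)\quad\Longrightarrow\quad\int_I\Big|\sum_i m_ig_i\dot v_i\Big|dt\le A_W.\tag{6}$$

A *test pair* for $W$ is a pair $(G,g)$ of continuous functions on $X\times I$ with the following property. There is a finite closed cover of $X\times I$ on each member of which

$$G=H(v),\qquad g=H'(v),$$

where $H'$ is 1-Lipschitz and vanishes outside $W$. The function $H$ may differ from one member to another.

**Lemma 2.** *For a test pair and every $t\in I$,*

$$\Big|\int_X\big(G(\cdot,t)-G(\cdot,t_0)\big)\,dm\Big|\le A_W .$$

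*Proof.* At a fixed time, $G$ and $g$ are continuous and take finitely many values on the segment of piece $i$. They are thus constants $G_i,g_i$ there.

On an interval, a continuous selection from finitely many Lipschitz functions is Lipschitz, and almost everywhere its derivative is that of the selected function. In the time direction this gives $\dot G_i=g_i\dot v_i$. Along an edge it gives $|g_i-g_j|\le d_W(v_i,v_j)$. Finally, $|g_i|\le d_W(0,v_i)$ because $H'(0)=0$. Now apply (6). ∎

#### STEP 4

**Lemma 3.** *Let $B$ be an arc, $R=B\times I$, and $W$ a window. Let $w:R\to\overline W$ be continuous and semialgebraic. Suppose that $w$ is constant on each vertical side, and that $w=v$ wherever $w\in W$. Then*

$$\int_B\big(w(\cdot,t_1)-w(\cdot,t_0)\big)^2dm\le16A_W .$$

*Proof.* At each time $w$ is constant on each piece, since it is continuous and takes at most three values there. Choose points $y_1<y_2<\cdots$ inside $B$, one in each piece that has positive mass in $B$. By Lemma 2, it suffices to find a test pair with

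$$G(y_i,t_1)-G(y_i,t_0)\ge\tfrac1{16}\big(w(y_i,t_1)-w(y_i,t_0)\big)^2\quad\text{for all } i.\tag{7}$$

*(a) The contour tree.* Collapse each connected component of each level set of $w$ to a point, and let $\Pi:R\to\mathcal T$ be the quotient map. For a continuous semialgebraic function on a rectangle, $\mathcal T$ is a finite tree, and $w=\kappa\circ\Pi$ with $\kappa$ strictly monotone on each edge [9, Sec. 1.1, Ex. 2.2, Prop. 2.12]. Preimages of connected sets are connected, because $R$ is compact and the fibres of $\Pi$ are connected.

Each vertical side maps to a point. Call the path between these two points the *spine*, and order it from left to right. Call the components of its complement *twigs*. Let $\sigma_i$ and $\sigma_i'$ be the points of the spine nearest to $\Pi(y_i,t_0)$ and $\Pi(y_i,t_1)$. Planarity gives two facts.

First, *both $\sigma_i$ and $\sigma_i'$ are nondecreasing in $i$.* Suppose $i<j$ and $\sigma_j<\sigma_i$, and remove from $\mathcal T$ a point of the spine strictly between them. Taking preimages gives two disjoint open connected subsets of $R$. One contains the left side and $(y_j,t_0)$. The other contains the right side and $(y_i,t_0)$. Paths making these two connections must meet, which is a contradiction. The same argument applies at the top.

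Second, *no twig meets the images of both the bottom and the top.* Otherwise its preimage would contain a path from bottom to top. This path would avoid the preimage of the spine, which is a compact connected set joining the vertical sides. That is impossible.

*(b) Cells.* Consider the nonempty open intervals between $\sigma_i$ and $\sigma_i'$. By monotonicity, an interval with $\sigma_i<\sigma_i'$ is disjoint from any interval with $\sigma_j>\sigma_j'$. Each component of their union therefore has a single direction. Also, a point $\sigma_i=\sigma_i'$ belongs to none of the intervals. We describe the construction on a component $(\alpha_0,\bar\alpha)$ whose intervals have $\sigma_i<\sigma_i'$. On the other components it is performed with the order reversed.

Using only the intervals of this component, define

$$\alpha_{n+1}=\max\{\sigma_i':\sigma_i\le\alpha_n\}.$$

These points increase strictly until they reach $\bar\alpha$. Call the intervals $[\alpha_n,\alpha_{n+1}]$ *cells*.

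Given $i$, let $n$ be least with $\alpha_n\ge\sigma_i$. Then $\alpha_n\le\sigma_i'$. This is clear for $n=0$. For $n>0$ we have $\alpha_n=\sigma_j'$ with $\sigma_j\le\alpha_{n-1}<\sigma_i$, so $j<i$ and $\sigma_j'\le\sigma_i'$. Also $\sigma_i'\le\alpha_{n+1}$ if $\alpha_n<\bar\alpha$. Consequently:

($*$) For each $i$ there is a point $\alpha$, interior to no cell, such that $\sigma_i$ equals $\alpha$ or lies in a cell ending at $\alpha$, and $\sigma_i'$ equals $\alpha$ or lies in a cell beginning at $\alpha$.

When $\sigma_i=\sigma_i'$, we take $\alpha=\sigma_i$.

*(c) The test pair on the spine.* For a closed interval $K$, define the tent $\Lambda_K(z)=\operatorname{dist}(z,\mathbb R\setminus K)$. If $k$ is an endpoint of $K$ and $z\in K$, then

$$\Big|\int_k^z\Lambda_K\Big|\ge\tfrac14(z-k)^2,\tag{8}$$

with equality when $z$ is the other endpoint.

Fix a cell $[\alpha,\alpha']$. Among its partitions at vertices of $\mathcal T$, choose one that maximizes $\sum_j(k_{j+1}-k_j)^2$. Here $k_0,k_1,\dots$ are the values of $\kappa$ at the partition points, including both ends. Call the parts *runs*. The range of $\kappa$ on run $j$ is the interval $K_j$ between $k_j$ and $k_{j+1}$, since otherwise inserting an extreme vertex would increase the sum.

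On run $j$, put $G=H(\kappa)$ and $g=H'(\kappa)$ with

$$H'=\operatorname{sgn}(k_{j+1}-k_j)\,\Lambda_{K_j}.$$

On the spine outside the cells, put $H'=0$. Choose the additive constants so that $G$ is continuous. At a point $\sigma$ of run $j$ with $\kappa(\sigma)=z$, (8) gives

$$4\big(G(\sigma)-G(\alpha)\big)\ge\sum_{n<j}(k_{n+1}-k_n)^2+(z-k_j)^2\ge(z-k_0)^2 .$$

To check the last inequality, note that the difference of its two sides is affine in $z$. It is nonnegative at $z=k_j$ and at $z=k_{j+1}$, because deleting partition points cannot increase the maximal sum. Arguing also from the other end, we get, for all $\sigma\in[\alpha,\alpha']$,

$$G(\sigma)-G(\alpha)\ge\tfrac14\big(\kappa(\sigma)-\kappa(\alpha)\big)^2,\qquad G(\alpha')-G(\sigma)\ge\tfrac14\big(\kappa(\alpha')-\kappa(\sigma)\big)^2.\tag{9}$$

*(d) The test pair on the twigs.* Consider a twig attached at $\sigma$. If $\sigma$ is interior to a run, let $[k_-,k_+]$ be the range of that run and keep its function $H$ on this range. Otherwise $g(\sigma)=0$, and we put $k_\pm=\kappa(\sigma)$ and $H(k_\pm)=G(\sigma)$. Outside $[k_-,k_+]$, continue $H$ by

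$$H'=\pm\big(\Lambda_{[k_+,\,\sup W]}-\Lambda_{[\inf W,\,k_-]}\big).$$

Take the plus sign if the twig meets the image of the top, and the minus sign otherwise. On the twig put $G=H(\kappa)$ and $g=H'(\kappa)$.

Pull $(G,g)$ back to $R$. On each vertical side $G$ is constant and $g=0$, so the pair extends by constants to $X\times I$. It is a test pair, because at each point of $R$ either $w=v$, or $w$ is an endpoint of $W$, where every $H'$ vanishes.

*(e) Proof of (7).* Fix $i$ and take $\alpha$ from ($*$). By (8) and the choice of signs, there are spine points $\rho,\rho'$ with

$$G(y_i,t_1)-G(\rho')\ge\tfrac14\big(w(y_i,t_1)-\kappa(\rho')\big)^2,$$

$$G(\rho)-G(y_i,t_0)\ge\tfrac14\big(\kappa(\rho)-w(y_i,t_0)\big)^2 .$$

Namely, if $\sigma_i'$ is interior to a run, let $\rho'$ be a point of that run where $\kappa$ is closest to $w(y_i,t_1)$. Otherwise let $\rho'=\sigma_i'$. Choose $\rho$ in the same way from $\sigma_i$ and $w(y_i,t_0)$. By ($*$) and (9),

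$$G(\rho')-G(\alpha)\ge\tfrac14\big(\kappa(\rho')-\kappa(\alpha)\big)^2,\qquad G(\alpha)-G(\rho)\ge\tfrac14\big(\kappa(\alpha)-\kappa(\rho)\big)^2 .$$

Adding these four inequalities and using the Cauchy–Schwarz inequality gives (7). ∎

#### STEP 5

For a worm, $X$ is itself an arc and $v=0$ at both ends. Apply Lemma 3 to $w=v^+$ and $W=(0,k)$ with $k$ large. After passing to the limit in the forces, we find that every motion of every worm satisfies

$$\sum_im_i\big(v_i^+(t_1)-v_i^+(t_0)\big)^2\le16A.\tag{10}$$

By the Cauchy–Schwarz inequality, (5) holds with $\Gamma=16$. Since $3\cdot16+9/8<50$, Lemma 1 completes the proof of Theorem 1. ∎

Inequality (10) has two relatives. If there is no ground force and the velocities stay ordered along the chain, it follows, with constant 4, from Rio's inequality between the Wasserstein and Zolotarev distances [10], [11]. The contour tree is what removes the ordering assumption. Bounds of a squared displacement by a loss of energy also occur in Sakai's work on products of projections [12].

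### D. Solution to the second problem

1. STEP 1: Construct a gait in which the limbs hand energy to one another.
2. STEP 2: Show that moving a thin velocity front along an arc costs work.
3. STEP 3: Bound the range of velocities that can travel along an arc.
4. STEP 4: Separate the branches and apply Lemma 3.

#### STEP 1

For $\ell\le25$, the upper bound follows from the two piece gait. For $\ell\ge26$, we change the velocity of each limb in many small exchanges. This is the principle of a counterflow heat exchanger, which Komisarski [13] studied for conditional expectations. Ruina, Bertram and Srinivasan [14] used a related subdivision of collisions to explain galloping.

Let $n=\lfloor(\ell-1)/3\rfloor\ge8$. Choose $3n$ leaves as *feet*, each of mass $\mu=qM/(2n-2)$. Their total mass is less than $M$. One more leaf is the *trunk*, which moves at the constant velocity $V$. All other pieces form a rigid *hub* of small total mass $\mu_0$ and velocity $h(t)$. The trunk carries the remaining mass.

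Put $T=L/V$ and $\delta=6V/(n+1)$, and divide the period into $3n$ equal stages. At the start of a stage, $2n$ feet rest in a queue and the others have velocities $\delta,2\delta,\dots,n\delta$.

During the stage, the fastest foot exchanges velocities in turn with the feet at $(n-1)\delta,\dots,\delta$, and finally with the first foot in the queue. It then joins the end of the queue. In an exchange, the two velocities vary linearly with constant sum, and the hub moves at their mean. The $n$ exchanges have equal durations and fill the fraction $(n+1)/(3n)$ of the stage. The hub rests for the remaining time.

The hub then has average velocity $V$. The feet are permuted cyclically and their velocities always sum to $3nV$, so each foot also has average velocity $V$.

Replace $h$ by a smooth nonnegative periodic function with the same average, close to it in $L^1$. All velocities are nonnegative and every piece advances by $L$ per period, so (3) holds.

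The resting feet have total mass $m_R\ge(2n-1)\mu>qM$. Give every other piece $r=-a$, and give the resting feet

$$r=\frac{a(M-m_R)+\mu_0\dot h}{m_R}.$$

This lies in $(0,b)$ for small $\mu_0$, and it balances the total momentum. We have therefore defined a gait.

Actuators inside the hub do no work. The actuator of a foot or of the trunk has power $m_i(\dot v_i-r_i)(v_i-h)$. For a resting foot this is nonnegative. In all other cases its negative part is at most

$$m_i\big(\dot v_i(v_i-h)\big)^-+m_iah .$$

The second terms contribute at most $aML$ per period. Before smoothing, the first terms contribute $\mu\delta^2/4$ in each of the $3n^2$ exchanges, for a total of

$$\frac{27n^2}{2(n-1)(n+1)^2}\,qMV^2<\frac{27}{2n}\,qMV^2<\frac{50}{\ell}\,qMV^2 .$$

The strict inequality survives the smoothing. The friction loss per period is $aML$, so (4) gives the upper bound of Theorem 2.

#### STEP 2

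We return to motions with piecewise constant forces. A *crossing* of an arc $B$ is a path in $B\times I$ joining the two vertical sides.

**Lemma 4.** *Let $B$ have mass $S>0$, and let $W=(k,k+3\delta)$ be a window. Suppose that $v<k$ on one crossing of $B$ and $v>k+3\delta$ on another. Suppose also that, at every time, the part of $B$ where $v\in W$ has mass at most $S/100$. Then $A_W\ge c_1S\delta^2$.*

*Proof.* Rescale the masses and forces so that $S=1$. After a small perturbation, the crossings are disjoint simple polygonal arcs that cut the rectangle into three regions. In the middle region, let $w$ be $v$ truncated to $\overline W$. Extend $w$ continuously by a constant to each outer region.

Then $w$ equals one endpoint of $W$ at time $t_0$ and the other at time $t_1$. Also $w=v$ wherever $w\in W$. As in Lemma 2, $w$ has a single value $w_i(t)$ on each piece, this value is Lipschitz in $t$, and $|w_i-w_j|\le d_W(v_i,v_j)$ for neighboring pieces.

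Parametrize the massive part of $B$ by mass in $[0,1]$. Fix a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\phi_1=1-\Phi\Big(\frac{w-k}\delta\Big),\qquad\phi_2=\Phi\Big(\frac{w-k}\delta-1\Big),\qquad\phi_3=\Phi\Big(\frac{w-k}\delta-2\Big).$$

Thus $\phi_j$ varies only in the $j$-th third of $W$. We have $\phi_1+\phi_3\le1$, with equality outside a set of mass at most $0.01$. Fix a smooth $\theta\ge0$ that equals $1$ on $[-0.1,0.1]$ and is supported in $[-0.2,0.2]$. Define

$$Q(t)=\iint_{0<x<y<1}\phi_1(x)\,\phi_3(y)\;\theta\Big(y-\frac12-\int_x^y\phi_2\Big)\,\theta\Big(\int_x^y(\phi_1+\phi_3)\Big)\,dx\,dy .$$

This quantity detects slow mass next to fast mass near the middle of $B$.

Clearly $Q(t_0)=0$. At some time, the integral of $\phi_3$ over $[0.45,0.55]$ equals $0.05$. The integral of $\phi_1$ there is then at least $0.04$, and both cutoffs equal $1$ for $x,y$ in this interval. After reversing the orientation of $B$ if necessary, we get $Q\ge0.001$ at that time.

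Regard $Q$ as a smooth function of the values $\phi_{j,i}$ of $\phi_j$ on the pieces. Put $\psi_{j,i}=m_i^{-1}\partial Q/\partial\phi_{j,i}$. Differentiating under the integral gives $|\psi_{j,i}|\le C$ and

$$\dot Q=\sum_im_ig_i\dot v_i,\qquad g_i=\sum_{j=1}^3\psi_{j,i}\,\frac{d\phi_j}{dw}(w_i).$$

We need two further facts.

*The first and last pieces of $B$ have $g_i=0$.* On the support of the cutoffs, $y-x\le0.21$, and the point $y-\int_x^y\phi_2$ of $[x,y]$ lies in $[0.3,0.7]$. Hence $[x,y]\subset[0.09,0.91]$. An end piece with $w_i\in W$ has mass at most $0.01$ in $B$, so its $\psi_{j,i}$ vanish. If $w_i\notin W$, then every $d\phi_j/dw$ vanishes.

*If two neighboring pieces both have $w$ in the open $j$-th third of $W$, then their values of $\psi_j$ agree.* It suffices to show that $Q$ is unchanged when $\phi_j$ is redistributed within their union with its integral fixed. Pairs $(x,y)$ with both points outside the union are unaffected. For the other pairs there are three cases.

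- If $j=2$, then $\phi_1=\phi_3=0$ on the union, so these pairs contribute nothing.
- If $j=1$, then $\phi_2=\phi_3=0$ on the union, so only $x$ can lie in it. For fixed $y$, the integrand there is $\phi_1(x)$ times a function of $\int_x^y\phi_1$. This is an exact derivative in $x$, whose integral depends only on the total of $\phi_1$ over the union.
- If $j=3$, then $\phi_1=0$ and $\phi_2=1$ on the union. Only $y$ can lie in it, and $y-\int_x^y\phi_2$ is constant there. The integrand is again an exact derivative, now in $y$.

It follows that neighbors satisfy $|g_i-g_{i+1}|\le C\delta^{-2}|w_i-w_{i+1}|$. When both values lie in the same open third, this is the second fact. Otherwise a point where every $d\phi_j/dw$ vanishes lies between them, possibly at one of them. Similarly, $|g_i|\le C\delta^{-2}d_W(0,v_i)$.

Put $g_i=0$ for all other pieces of the body. By the first fact, (6) applies to $\delta^2g_i/C$ and gives $0.001\le C\delta^{-2}A_W$. ∎

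#### STEP 3

For an arc $B$, define

$$D(B)=\sup_{\gamma,\gamma'}\Big(\min_\gamma v^+-\max_{\gamma'}v^+\Big)^+,$$

where $\gamma,\gamma'$ range over the crossings of $B$. Say that a window *crosses* $B$ if it contains all the values of $v$ on some crossing.

Consider a row of consecutive windows of width $d$. If the $j$-th and $j'$-th both cross $B$, then $D(B)\ge(j'-j-1)d$. Hence

$$\text{at most } D(B)/d+2\text{ windows of the row cross } B.\tag{11}$$

**Lemma 5.** *Every arc satisfies $m(B)D(B)^2\le C_2\ell^3A$.*

*Proof.* Let $\Omega$ be the supremum of $m(B)D(B)^2$ over all arcs. It is finite, and we may assume that it is positive. Choose $B$ so that $S=m(B)$ and $D=D(B)$ satisfy $SD^2\ge\Omega/2$.

Cutting $X$ at its branch points and at the ends of $B$ leaves at most $2\ell$ arcs besides $B$. Put $S'=512\ell^2S$. In each of these arcs whose mass exceeds $2S'$, mark a *buffer* of mass $S'$ at each end, and call the part between the buffers *remote*. There are at most $4\ell$ buffers. By the definition of $\Omega$, each buffer $B'$ has

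$$D(B')\le\sqrt{\Omega/S'}\le\frac{D}{16\ell}.$$

The complement $Y$ of the remote parts has mass at most $2049\ell^3S$.

Choose crossings $\gamma,\gamma'$ of $B$ and a closed interval of length $D/2$ lying strictly between $\max_{\gamma'}v^+$ and $\min_\gamma v^+$. Divide this interval into $\nu=2\cdot10^6\ell^3$ windows of width $d=D/(2\nu)$.

By (11), at most $\nu/2+8\ell$ of these windows cross some buffer. At most $200\cdot2049\,\ell^3$ of them contain the initial velocities of a part of $Y$ with mass greater than $S/200$. At least $\nu/4$ windows have neither property. Let $W$ be one of them, and let $W'$ be its middle third.

Let $U$ be the union of the components of $\{v\in W\}\subset X\times I$ that meet $B\times I$. Since $W$ crosses no buffer, $U\subset Y\times I$. Let $H$ vanish outside $W$, with $H'$ equal to the tent on the first third of $W$ minus the tent on the last third. Then $0\le H\le d^2/36$, and $H=d^2/36$ on $W'$.

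The functions $H(v)\mathbf 1_U$ and $H'(v)\mathbf 1_U$ form a test pair. By Lemma 2, at every time,

$$m\{x\in B:v(x,t)\in W'\}\le\frac S{200}+\frac{36A_W}{d^2}.$$

Either $A_W\ge Sd^2/7200$, or Lemma 4 applies to $W'$ with $\delta=d/9$. In both cases $A_W\ge c_2Sd^2$. Summing over the chosen windows gives

$$A\ge\frac{\nu}{4}\,c_2Sd^2\ge\frac{c_2\,\Omega}{32\nu},$$

which proves the lemma. ∎

#### STEP 4

Fix $\lambda>0$ and any $S>100C_2\ell^3A/\lambda^2$. By Lemma 5, every arc of mass $S$ has $D\le\lambda/10$.

Let $B$ be a branch of mass greater than $2S$. Mark a buffer of mass $S$ at each end, and let $B_0$ be the arc between them. Divide $(0,\lambda)$ into ten equal windows. By (11), at most three of them cross each buffer, so some window $W$ crosses neither.

In $R=B\times I$, let $U$ be the union of the components of $\{v\in W\}$ that meet $R_0=B_0\times I$. Then $U$ avoids the vertical sides of $R$. Truncate $v$ to $\overline W$, and let $\Pi,\mathcal T,\kappa$ describe the contour tree of this truncation on $R$. Let $\pi$ be the nearest point retraction of $\mathcal T$ onto the subtree $\mathcal T_0=\Pi(R_0\cup\overline U)$. Put

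$$w=\kappa\circ\pi\circ\Pi .$$

This function is continuous and equals the truncation on $R_0\cup U$.

The set $U$ is open and is a union of fibres of $\Pi$, so $\Pi(U)$ is open in $\mathcal T$. It is exactly the part of $\mathcal T_0$ where $\kappa\in W$. Points outside $\mathcal T_0$ retract to boundary points of $\mathcal T_0$, which are not in $\Pi(U)$. Outside $U$, therefore, $w$ takes only the two endpoint values of $W$, and it is constant on each component of $R\setminus U$. In particular, $w$ is semialgebraic and constant on each vertical side.

Lemma 3 now shows that the part of $B_0$ where $v(t_0)\le0$ and $v(t_1)\ge\lambda$ has mass at most $1600A/\lambda^2$. There are fewer than $2\ell$ branches, and in each we have left out a mass of at most $2S$. Letting $S$ decrease to its lower limit gives

$$m\{i: v_i(t_0)\le0,\ v_i(t_1)\ge\lambda\}\le\frac{C_3\ell^4A}{\lambda^2}.$$

With $E$ as in (5), we conclude that

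$$\sum_{i\in E}m_iv_i^+(t_1)\le\int_0^\infty\min\Big\{m(E),\frac{C_3\ell^4A}{\lambda^2}\Big\}d\lambda=2\sqrt{C_3\ell^4\,m(E)A}.$$

So (5) holds with $\Gamma=4C_3\ell^4$, and Lemma 1 completes the proof of Theorem 2. ∎

## IV. Example

Take a worm of $N$ unit masses with no ground force and initial velocities $(1,0,2,0,2,\dots)$. Pass the value $1$ from the first piece to the last by $N-1$ successive exchanges between neighbors.

Each exchange has absolute work $1/2$, so $A=(N-1)/2$. Every interior velocity changes by $2$ and each end velocity changes by $1$, so the left side of (10) is $4N-6$. The ratio tends to $8$ as $N$ grows. The best constant in (10) therefore lies between $8$ and $16$.

## V. Conclusion

Earlier estimates of the inertial cost of crawling concerned particular gaits. We have shown that, on a line and without energy storage, every worm with bounded excursion pays a cost of order at least $qV^2/L$, whatever its gait, masses and number of pieces. When the force is not limited, a worm of two equal pieces is optimal among all worms up to an absolute factor. A quadratic lower bound persists for branched bodies with a bounded number of extremities. With many limbs and suitable masses, the inertial cost can be made arbitrarily small without springs.

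## VI. Discussion

The constants in Theorem 1 are not claimed to be sharp. In Theorem 2, the exact dependence on $\ell$ between $\ell^{-4}$ and $\ell^{-1}$ remains open. The constructed gaits use finite but possibly large forces, so a prescribed force limit may raise the optimal cost or make a given velocity unattainable.

If the actuators recover a fraction $\eta<1$ of their negative work, (4) shows that the cost is at least $\eta a+(1-\eta)J$. Both quadratic lower bounds then survive with the factor $1-\eta$. The net work used in [3] corresponds to $\eta=1$.
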